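# A Short Proof of the Uniform Rate for k-Nearest Neighbor Functional Regression under Ballwise NA Samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu, Wang, Wang and Yu stated a uniform almost complete convergence rate for the k-nearest neighbor (kNN) estimator in functional regression with negatively associated (NA) samples and $k\asymp\log^2n$. We obtain their rate from one Chernoff bound and one integration by parts, without a comparison lemma or a fixed-bandwidth theorem. Their printed hypotheses are inconsistent and have to be repaired. We keep their entropy and smoothness conditions, weaken their moment condition, correct their small-ball condition, take the kernel Lipschitz on its support, and read NA as a property of the observations restricted to balls. If the kernel jumps at the end of its support, we also need a weak continuity condition on the small-ball function. A counterexample with independent data shows that this condition cannot be omitted.

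**Keywords:** convergence rate; NA samples; functional data; nonparametric regression; k-nearest neighbor estimator

**MSC:** 62G08; 62G20

## 1. Introduction

In functional data analysis each observation is a point of a space of curves or similar objects; see Ferraty and Vieu [1] for the nonparametric theory. We study the model
$$Y=m(\chi)+e,\qquad E(e\mid\chi)=0. \tag{1}$$
Here $Y$ is real, and $\chi$ takes its values in a subset $S$ of a space $\mathfrak F$ with a semi-metric $d$, which is symmetric and satisfies the triangle inequality.

For independent samples, Burba et al. [2] treated the kNN estimator at a point, Ferraty et al. [3] gave uniform rates for the kernel estimator, and Kudraszow and Vieu [4] gave uniform rates for the kNN estimator. The method of [2,4] is to enclose the random bandwidth between two others and to transfer a fixed-bandwidth theorem through a comparison lemma. Kpotufe [5], Jiang [6] and Portier [7] instead control all neighborhoods at once, using independence and Vapnik–Chervonenkis type bounds. For dependent data, Lian [8] obtained pointwise rates, and Bouka [9] studied uniform consistency in probability on a lattice. Hu et al. [10] applied the method of [2,4] to NA samples. Their Theorem 1 is the subject of this paper, and we know of no other proof of it.

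Following Joag-Dev and Proschan [11], random variables or vectors $\xi_i$ are NA if
$$\operatorname{Cov}\big(F(\xi_i,i\in I),\,G(\xi_j,j\in J)\big)\le0$$
for all disjoint finite sets $I,J$ and all coordinatewise nondecreasing $F,G$ for which the covariance exists. Since $\mathfrak F$ has no order, the "NA pairs" of [10] need an interpretation. Let $(\chi_i,Y_i)$, $i\ge1$, each have the law of $(\chi,Y)$, and let $B(x,r)$ be the closed ball, empty for $r<0$. We call the sample **ballwise NA** if there are a number $y_0$ and a list
$$\mathcal G=\{1,\ y-y_0,\ |y-y_0|\}\quad\text{or}\quad\mathcal G=\{1,\ (y-y_0)^+,\ (y-y_0)^-\}$$
such that $\big(g(Y_i)1_B(\chi_i)\big)_{i\ge1}$ is NA for each $g\in\mathcal G$ and each ball $B$ centered in $S$. The first list with $y_0=0$ gives the sequences $u_i$, $Y_iu_i$ and $|Y_i|u_i$ on which the proof in [10] operates.

For $k=k_n$ and a kernel $K$, the estimator is
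$$\hat m_{kNN}(x)=\frac{\sum_{i\le n}Y_iK(d(x,\chi_i)/H)}{\sum_{i\le n}K(d(x,\chi_i)/H)},\qquad H=H(x)=\min\Big\{r:\sum_{i\le n}1_{B(x,r)}(\chi_i)\ge k\Big\}. \tag{2}$$
Writing $\ge k$ makes $H$ well defined when there are ties.

Our proof rests on the observation that the hypotheses of [10] force $S$ to have polynomial covering numbers. Polynomially many balls then bracket all the relevant ones, and a single event controls every center and every radius. On that event the randomness of $H$ plays no role, and an integration by parts introduces the kernel.

The tools are classical. Bracketing comes from the Glivenko–Cantelli theorem, and working with all balls at once is the viewpoint of [5–7]. Integration by parts against the kernel goes back at least to Nadaraya [12], and is applied to small-ball expectations in [1,13].

Section 2 states the results and compares them with [10]. Section 3 gives examples and a counterexample. Section 4 contains the proof and does not depend on Section 3. Section 5 concludes.

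## 2. Assumptions and Main Results

As in [1], $X_n=O_{a.co.}(u_n)$ means that $\sum_nP(|X_n|>Cu_n)<\infty$ for some $C$. The letters $c,C$ denote positive constants that may change from line to line. Let $\mu$ be the law of $\chi$, and put $\varphi_x(r)=\mu(B(x,r))$. Let $N(r)$ be the least number of open balls of radius $r$ that cover $S$, and put $\Psi(r)=\log N(r)$ and $\Psi_n=\Psi(\log n/n)$.

**Assumption 1.** For $x\in S$, the function $\varphi_x$ is continuous, positive on $(0,\infty)$ and strictly increasing near $0$, with $\varphi_x(0)=0$.

**Assumption 2.** There are a function $\phi$, and a function $f$ on $S$ bounded away from $0$ and $\infty$, such that:

(i) $\phi$ is continuous and strictly increasing near $0$, with $\phi(0)=0$;

(ii) $\zeta(u)=\lim_{r\to0}\phi(ur)/\phi(r)$ exists for each $u\in(0,1]$;

(iii) $\sup_{x\in S}|\varphi_x(r)/\phi(r)-f(x)|=O(r^\tau)$ as $r\to0$, for some $\tau>0$.

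**Assumption 3.** $K$ is nonnegative, has support $[0,1]$, and is Lipschitz on $[0,1]$.

**Assumption 4.** $m$ is bounded, and $|m(x)-m(x')|\le Cd(x,x')^\beta$ on $S$ for some $\beta>0$.

**Assumption 5.** For some $M$, $E(|Y|^p\mid\chi)\le p!\,M^p$ for all integers $p\ge2$.

**Assumption 6.** $\sum_n\exp\{(1-\omega)\Psi_n\}<\infty$ for some $\omega>1$.

**Assumption 7** (required only if $K(1)>0$)**.** For some $a\ge1$,
$$\phi(r+r^a)/\phi(r)=1+O(|\log r|^{-1/2})\quad\text{as }r\to0.$$

**Remark 1.** Assumptions 1, 4 and 6 are those of [10]. The others differ as follows.

(a) The printed Assumption 2(ii) asks the limit to be $0$ for all $u\in[0,1]$, which is impossible at $u=1$. The printed theorem is therefore vacuous. We ask only that the limit exist, as in [13], and take limits at $0$ rather than at $\infty$. Part (i) is what the use of $\phi^{-1}$ in [10] presupposes. We read "bounded $f>0$" as a two-sided bound, which the proof in [10] needs when it compares all local bandwidths with a single one.

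(b) For $K(1)>0$, Assumption 3 follows from the printed one. For $K(1)=0$, the printed one imposes no regularity, which is not enough (Proposition 1). We use the Lipschitz condition of [3].

(c) The printed Assumption 5 bounds all conditional moments by one constant, which forces $|Y|\le1$. Ours is weaker and admits Gaussian errors.

(d) Assumption 7 is absent from [10], but the theorem is false without it (Proposition 1). Under the other hypotheses of Theorem 1, it holds whenever $\phi$ is Hölder continuous near $0$, because Lemma 1 gives $\phi(r)\ge r^C$. It is thus weaker than the bound on $\phi'$ assumed in [3].

(e) The definition of $O_{a.co.}$ in [10] says "for every $C$". The theorem is false under that definition (Example 3).

The rate in [10] involves a covariance term. Let $z$ be a center of a covering of $S$, and let $b_n$ be a bandwidth of order $\phi^{-1}(k/n)$. Put $K_i=K(d(z,\chi_i)/b_n)$, and let $u_i$ indicate that $\chi_i$ lies in a given ball about $z$. Then $s_n^2$ is the largest of the sums $\sum_{i,j\le n}|\operatorname{Cov}(\xi_i,\xi_j)|$ for the four sequences
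$$\xi_i=u_i,\qquad Y_iu_i,\qquad K_i/EK_1,\qquad Y_iK_i/EK_1 .$$
Our result holds for any such choice of center, ball and bandwidth.

**Theorem 1.** *Let the sample be ballwise NA, and let Assumptions 1–6 hold, together with Assumption 7 if $K(1)>0$. Suppose that for large $n$*
$$\frac{\log^2n}{k}<\Psi_n<\frac{k}{\log n},\qquad 0<C_1<\frac{k}{\log^2n}<C_2<\infty. \tag{3}$$
*Then*
$$\sup_{x\in S}|\hat m_{kNN}(x)-m(x)|=O_{a.co.}\Big(\phi^{-1}(k/n)^\beta+\sqrt{\log n/k}\Big). \tag{4}$$
*Moreover, $\log n/k=O(s_n^2\Psi_n/n^2)$, so that*
$$\sup_{x\in S}|\hat m_{kNN}(x)-m(x)|=O_{a.co.}\Big(\phi^{-1}(k/n)^\beta+\sqrt{s_n^2\Psi_n/n^2}\Big). \tag{5}$$

**Remark 2.** Formula (5) is the conclusion of [10, Theorem 1]. Formula (4) shows that the covariance term is not needed.

**Corollary 1.** *Under the hypotheses of Theorem 1, (4) and (5) also hold almost surely and in probability.*

**Corollary 2.** *Let the sample be ballwise NA, let Assumptions 1–6 hold, and suppose that $K(1)=0$ and $\Psi_n=O(\log n)$. Then (4) holds whenever $k/n\to0$ and $k/\log n\to\infty$.*

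## 3. Examples

### 3.1. Dependent Samples

We use the fact that nondecreasing functions of distinct members of an NA family are again NA, as are nonincreasing ones [11].

**Example 1.** Suppose that $|Y|\le1$, as in the printed hypotheses of [10], and that the vectors $(d(x,\chi_i),Y_i)$ are NA for each $x\in S$. The functions $1_{\{t\le r\}}$ and $(1-y)1_{\{t\le r\}}$ are nonincreasing in $(t,y)$ for $y\le1$. Hence the sample is ballwise NA, with the second list and $y_0=1$. For the vectors $(-d(x,\chi_i),Y_i)$, take $y_0=-1$.

**Example 2.** Let the $\chi_i$ be i.i.d., and let the errors be NA and independent of the covariates. Given the covariates, each of the sequences $Y_i^{\pm}1_B(\chi_i)$ is NA. Conditional means of functions of disjoint index sets are independent, so the same is true unconditionally. Hence the sample is ballwise NA.

### 3.2. Limits of the Statement

In this subsection $S=\mathbb R/\mathbb Z$, $\|x\|$ is the distance to the nearest integer, and $\mu$ is uniform. We take $K=1_{[0,1]}$ and $k=\lceil3\log^2n\rceil$. The $Y_i$ are independent fair signs, and $m=0$. In each case below the pairs are pairwise independent, so $s_n^2=O(n^2/k)$, and the rate in (5) is $O((\log n)^{-1/2})$.

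**Example 3.** Let $d(x,y)=\|x-y\|$, with i.i.d. covariates independent of the responses. For fixed $x$, $\hat m_{kNN}(x)$ is a mean of $k$ fair signs. By the moderate deviation estimate for such means, it exceeds $\eta\sqrt{\log n/k}$ with probability $n^{-\eta^2/2+o(1)}$. This is not summable for small $\eta$.

**Example 4.** It is not enough that the responses alone be NA. With the same metric, put $\chi_i=V+iW+(1-Y_i)/4$, where $V,W$ are uniform and independent of each other and of the responses. The pairs are pairwise independent, and $E(Y_i\mid\chi_i)=0$. If $\|W\|\le1/(10n)$ and at least $k$ responses equal $1$, then $\hat m_{kNN}(V)=1$. This has probability at least $c/n$, so (5) fails.

**Proposition 1.** *Let $0<\theta<1/2$. There is a metric on $S$ for which i.i.d. covariates independent of the responses satisfy Assumptions 1–6, condition (3), and Assumption 7 with $|\log r|^{-\theta}$ in place of $|\log r|^{-1/2}$, while (5) fails even in probability. It also fails for $K=1_{[0,1)}$.*

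**Proof.** Put $t_n=k/(2n)$, $\eta_n=(\log n)^{-\theta}$, and
$$J_n=t_n[1-\eta_n,1+\eta_n],\qquad I_n=t_n[1-2\eta_n,1+2\eta_n].$$
Restrict $n$ to a sequence along which $\eta_n\le1/10$ and the $I_n$ are disjoint. Define a continuous function $\lambda$ on $[0,1/2]$ as follows.

- Outside the $I_n$, let $\lambda(t)=t$.
- Cut $J_n$ into $M_n$ equal cells. On each cell, $\lambda-t_n$ is a tent with slopes $\pm1$ that vanishes at the endpoints and points up or down.
- On each component of $I_n\setminus J_n$, let $\lambda$ be linear.

Then $\lambda$ is 2-Lipschitz, $\lambda(I_n)\subset I_n$, and $\lambda(t)\ge2t/3$. For $s\ge t$ it follows that $\lambda(s)+2t\le(\sqrt{\lambda(s)}+\sqrt{\lambda(t)})^2$. Hence $d(x,y)=\sqrt{\lambda(\|x-y\|)}$ is a metric.

All the $\varphi_x$ equal $\phi(r)=2\operatorname{Leb}\{\lambda\le r^2\}$. This function is continuous, is strictly increasing near $0$, and equals $2r^2(1+O(|\log r|^{-\theta}))$. Also $\Psi(r)\sim2\log(1/r)$. So the stated assumptions hold, whatever the $M_n$ and the directions of the tents.

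Fix $4^n$ distinct points $x_l\in[0,n^{-3}]$. Call $i$ *inner* if $\|\chi_i\|<t_n(1-\eta_n)$, and *marginal* if $\|\chi_i\|\in J_n$. With probability $1-o(1)$, replacing $\|\chi_i\|$ by any $\|\chi_i-x_l\|$ changes neither class. The numbers $\|\chi_i-x_l\|$ are almost surely distinct. Choose $M_n$ so large that, with probability $1-o(1)$, those in $J_n$ lie in the interiors of different cells.

Now direct the tents by independent fair coins. Given such a sample, the events
$$\{\text{for every marginal }i,\ \ \lambda(\|\chi_i-x_l\|)<t_n\iff Y_i=1\}$$
are independent over $l$, and each has probability at least $2^{-n}$. So one of them occurs with probability $1-o(1)$. By Fubini's theorem, we can fix the directions so that this remains true.

At the corresponding $x_l$, the observations at distance less than $\sqrt{t_n}$ are the inner ones and the marginal ones with $Y_i=1$. This set does not depend on $l$. Its size is binomial with mean $k$, and its responses sum to $\eta_nk+O_P(\sqrt k)$. Almost surely there are no ties at any $x_l$, so the set differs from the $k$ (or $k-1$) nearest neighbors in $O_P(\sqrt k)$ points. Therefore $\hat m_{kNN}(x_l)=\eta_n+O_P(k^{-1/2})$, which is not $O_P((\log n)^{-1/2})$. $\square$

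## 4. Proof of Theorem

Throughout, the hypotheses of Theorem 1 hold and $n$ is large. All constants and $o(1)$ terms are deterministic and independent of $x\in S$. Put
$$h=\phi^{-1}(k/n),\qquad\delta=\sqrt{\log n/k},\qquad p_x(r)=\frac nk\,\varphi_x(r).$$
Let $Z_r$ be a maximal subset of $S$ whose points are at mutual distance at least $r$. Every point of $S$ is at distance less than $r$ from $Z_r$, and $N(r)\le|Z_r|\le N(r/2)$.

**Lemma 1.** *As $r\to0$, $\Psi(r)\asymp\log(1/\phi(r))\asymp\log(1/r)$. Moreover, there is $\gamma\in(0,\infty)$ such that*
$$p_x(uh)=f(x)u^\gamma+o(1) \tag{6}$$
*uniformly for $x\in S$ and $u$ in bounded subsets of $[0,\infty)$.*

**Proof.** By (3), $\Psi_n\le C\log n$. The terms of the series in Assumption 6 are eventually nonincreasing, hence eventually at most $1/n$. Thus $\Psi_n\ge c\log n$. Since $\Psi$ is monotone, $\Psi(r)\asymp\log(1/r)$.

The balls of radius $r$ about $Z_r$ cover $S$, and those of radius $r/3$ are disjoint. Assumption 2(iii) therefore gives $c|Z_r|\phi(r/3)\le1\le C|Z_r|\phi(r)$, which proves the first claim.

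Since $j^{-1}\log\phi(2^{-j})\to\log\zeta(1/2)$, the first claim yields $0<\zeta(1/2)<1$. The function $\zeta$ is monotone and multiplicative, so $\zeta(u)=u^\gamma$ with $0<\gamma<\infty$. Hence $\phi(uh)/\phi(h)\to u^\gamma$ for every $u\ge0$. By monotonicity the convergence is uniform on bounded sets, and Assumption 2(iii) gives (6). $\square$

Fix $U>1$ with $U^{-\gamma}\sup f\le1/2$ and $U^\gamma\inf f\ge2$. Let $\varepsilon=h^a/n$, where $a$ comes from Assumption 7 if $K(1)>0$, and $a=1$ otherwise. Lemma 1 gives $\log(1/h)\asymp\log(n/k)$, so $n^{-C}\le\varepsilon\le h/n$. Define the ball sums and the shell masses
$$T_g(x,r)=\frac1k\sum_{i\le n}g(Y_i)1_{B(x,r)}(\chi_i),\qquad\sigma_x(r)=p_x(r+3\varepsilon)-p_x(r-3\varepsilon).$$

**Lemma 2.** *On an event of probability at least $1-n^{-2}$, for all $x\in S$, all $0\le r\le Uh$, and both $g(y)=1$ and $g(y)=y$,*
$$|T_g(x,r)-ET_g(x,r)|\le C\big(\delta+\sigma_x(r)\big). \tag{7}$$

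**Proof.** Consider the grid balls $B(z,j\varepsilon)$ with $z\in Z_\varepsilon$ and integers $-1\le j\le2Uh/\varepsilon$. By Lemma 1, there are at most $n^C$ of them, and each has measure at most $Ck/n$.

For a grid ball $B$ and $g\in\mathcal G$, put $\xi_i=g(Y_i)1_B(\chi_i)$. Assumption 5 gives $E|\xi_i|^p\le p!\,C^p\mu(B)$ for $p\ge2$. Since $\delta\to0$, expanding the exponential gives
$$Ee^{\pm\delta\xi_i}\le\exp\big(\pm\delta E\xi_i+C\delta^2k/n\big).$$
NA variables satisfy $E\prod_ie^{\pm\delta\xi_i}\le\prod_iEe^{\pm\delta\xi_i}$, by induction from the definition [11]. As $k\delta^2=\log n$, Markov's inequality yields
$$P\Big(\Big|\sum_{i\le n}(\xi_i-E\xi_i)\Big|>Ak\delta\Big)\le2n^{C-A}.$$
Choose $A$ large and take a union bound. With probability at least $1-n^{-2}$, we then have $|T_g-ET_g|\le A\delta$ on all grid balls, for all $g\in\mathcal G$. By linearity, this holds for the three nonnegative functions $g=1$ and $g=(y-y_0)^\pm$, whichever list $\mathcal G$ is.

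Given $x$ and $r$, choose $z\in Z_\varepsilon$ with $d(x,z)<\varepsilon$, and let $j=\lfloor r/\varepsilon\rfloor$. Then
$$B(x,r-3\varepsilon)\subset B(z,(j-1)\varepsilon)\subset B(x,r)\subset B(z,(j+2)\varepsilon)\subset B(x,r+3\varepsilon).$$
For our nonnegative $g$, both $T_g(x,r)$ and its mean lie between their values on the two grid balls. The means on these two balls differ by at most $C\sigma_x(r)$, because $E(g(Y)\mid\chi)\le C$. This proves (7) for the three functions. Finally, $y=y_0+(y-y_0)^+-(y-y_0)^-$. $\square$

**Proof of Theorem 1.** We work on the event of Lemma 2 and fix $x\in S$.

*The bandwidth and the denominator.* Since $\varepsilon/h\to0$, (6) shows that $\sigma_x(r)=o(1)$ uniformly for $r\le Uh$. So (6) and (7) give
$$T_1(x,uh)=f(x)u^\gamma+o(1),\qquad0\le u\le U.$$
Taking $u=1/U$ and $u=U$ shows that $h/U<H\le Uh$. Choose $0<s<t<1$ with $K\ge c$ on $[s,t]$. Then
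$$\frac1k\sum_{i\le n}K\Big(\frac{d(x,\chi_i)}H\Big)\ge c\,[T_1(x,tH)-T_1(x,sH)]=cf(x)(t^\gamma-s^\gamma)\Big(\frac Hh\Big)^\gamma+o(1), \tag{8}$$
which is bounded away from zero.

*The numerator.* Let $R(r)=T_y(x,r)-m(x)T_1(x,r)$. For fixed $r\le Uh$, Assumption 4 gives $|ER(r)|\le Cr^\beta p_x(r)\le Ch^\beta$. Hence, by (7),
$$|R(r)|\le C\big(h^\beta+\delta+\sigma_x(r)\big)\qquad\text{for all }0\le r\le Uh.$$
For $v\ge0$ we have $K(v)=K(1)1_{\{v\le1\}}-\int_0^1K'(u)1_{\{v\le u\}}\,du$. Therefore
$$\frac1k\sum_{i\le n}(Y_i-m(x))K\Big(\frac{d(x,\chi_i)}H\Big)=K(1)R(H)-\int_0^1K'(u)R(uH)\,du. \tag{9}$$
The shell masses telescope under the integral:
$$\int_0^1\sigma_x(uH)\,du=\frac1H\int_{H-3\varepsilon}^{H+3\varepsilon}p_x(r)\,dr\le\frac{C\varepsilon}h\le C\delta.$$
If $K(1)>0$, we must also bound $\sigma_x(H)$. In this case $6\varepsilon\le(H-3\varepsilon)^a$, so Assumptions 2(iii) and 7 give
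$$\sigma_x(H)\le C\big(h^\tau+|\log h|^{-1/2}\big)\le C\delta, \tag{10}$$
where we used $\log(1/h)\asymp\log n$ and $k\asymp\log^2n$.

Thus (9) is at most $C(h^\beta+\delta)$ in absolute value. Dividing by the denominator in (8) gives $|\hat m_{kNN}(x)-m(x)|\le C(h^\beta+\delta)$ for all $x\in S$. Since $\sum n^{-2}<\infty$, this proves (4).

*The covariance term.* The ball $B(z,b_n)$ has measure at most $Ck/n$ by (6), since its intersection with $S$ lies in a ball of radius $2b_n$ centered in $S$. By the Cauchy–Schwarz inequality, $(EK_1)^2\le\mu(B(z,b_n))\,EK_1^2$. Keeping only the diagonal terms in $s_n^2$, we get
$$s_n^2\ge n\operatorname{Var}(K_1/EK_1)\ge n\Big(\frac n{Ck}-1\Big)\ge\frac{cn^2}k.$$
As $\Psi_n\ge c\log n$, it follows that $\delta^2\le Cs_n^2\Psi_n/n^2$. This proves (5). $\square$

**Proof of the Corollaries.** Corollary 1 follows from the Borel–Cantelli lemma. For Corollary 2, note that apart from (10), the proof of (4) uses (3) only through $\Psi_n=O(\log n)$, $k/n\to0$ and $\delta\to0$. The bound (10) is not needed when $K(1)=0$. $\square$

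## 5. Conclusions and Future Research

For ballwise NA samples and under the repaired hypotheses, the rate of [10] follows from a Chernoff bound on polynomially many balls and the identity (9). Dependence enters only through one product inequality. Kernels that vanish at $1$, such as the Epanechnikov kernel used in [10], need no further continuity of $\phi$. Kernels with $K(1)>0$ are covered under Assumption 7, whose exponent $1/2$ cannot be lowered in general.

We make no claim for notions of NA that do not imply the ballwise property, such as coordinatewise NA in a Hilbert space. Sets with superpolynomial covering numbers are excluded both here and by condition (3) of the original theorem. Both settings are natural subjects for further work.

## Abbreviations

kNN: k-nearest neighbor. NA: negatively associated.
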